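\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\PD}{\mathsf{D}}
\newcommand{\Mix}{\mathsf{M}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Strategyproof Two-Facility Location:\\
A Short Proof of the Hybrid-Distance Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hybrid-Distance mechanism locates two facilities by randomizing between
the Proportional and Pairwise-Distance mechanisms. Chan, Lin, and Wang proved
that it approximates the optimal social cost within
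\(\frac{74+4\sqrt3}{23}\approx3.5186\) on every metric space, that this factor
is tight on the line, and that no other fixed mixture of the two mechanisms
does better. We give a short, self-contained proof of this theorem. The upper
bound rests on one explicit charge per agent and uses only the triangle
inequality and one polynomial identity. We also shorten their proof that the
mechanism is strategyproof on Ptolemaic spaces.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In strategic facility location, agents report points of a metric space, a
planner opens facilities, and every agent travels to the closest one. The
planner wants the total travel distance, called the social cost, to be small.
No payments are available, so the placement rule itself must make honest
reporting optimal. Procaccia and Tennenholtz~\cite{PT} proposed measuring such
strategyproof rules by their approximation ratio.

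\paragraph{Two Facilities under the Social-Cost Objective.}
With two facilities and \(n\ge5\) agents, the best deterministic ratio on the
line is \(n-2\)~\cite{PT,FT}. The randomized Proportional mechanism of Lu et
al.~\cite{LSWZ} is strategyproof and \(4\)-approximate on every metric space.
In 2026, three independent papers~\cite{MP,Jia,CLW} went below \(4\) by mixing
it with a second rule, Pairwise-Distance, which is strategyproof on Ptolemaic
spaces such as Euclidean spaces and trees. The strongest of these results is
the main theorem of Chan, Lin, and Wang~\cite{CLW}: over all metric spaces, the
best fixed mixture has ratio exactly \(\frac{74+4\sqrt3}{23}\).

The worst-case profiles occupy just three points of a line, yet the matching
upper bound takes a long chain of estimates. This raises a question:

\begin{quote}
\emph{Can the exact ratio on arbitrary metric spaces be obtained directly from
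a few triangle inequalities?}
\end{quote}

\subsection{Our Contributions}

We show that it can. The guarantees below are known; our contribution is their
proof, which relies on no earlier result.

\begin{itemize}
\item \textbf{The exact ratio on arbitrary metric spaces.}
Let \(\kappa=4\sqrt3-6\). Given any two-facility solution of cost \(C\), we
write down a number \(Q\in[0,C]\) such that Pairwise-Distance costs at most
\(3C+Q\) and Proportional costs at most \(4C-\kappa Q\). Together with the known
line instances, which we recompute, this shows that running Proportional with
probability \(\lambda\) gives worst-case ratio exactly
\(\max\{3+\lambda,4-\kappa\lambda\}\).

\item \textbf{Strategyproofness on Ptolemaic spaces.}
One family of affine functions describes the effect of a misreport in both
mechanisms. A single lower bound on these functions settles Proportional and
leaves three short cases for Pairwise-Distance.
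\end{itemize}

\paragraph{Closest work.}
Our upper bound keeps the plan of Chan, Lin, and Wang~\cite{CLW}: the cost of
Pairwise-Distance beyond \(3C\) is charged to individual agents, and each charge
is recovered from Proportional when that agent is drawn first. They define the
charge through the exact excess of each triple of agents. Recovering it then
involves square-root weights, a quadratic lower bound on the savings within a
cluster, an integration over level sets, and a three-variable minimization by
cases. We use a different charge, \eqref{eq:charge}, built from the factor
\(\pos{c_j-c_i}\), where \(c_i\) is the cost of agent \(i\) in the given solution.
The same factor appears when a whole cluster is served from the more central of
two selected agents. This match removes the first three steps, and the fourth
becomes the identity \eqref{eq:identity}.

Ma and Peng~\cite{MP}, who call the second rule Global Pair, proved the upper
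bound \(11/3\) for \(\lambda=2/3\) and the lower bound
\(\max\{3+\lambda,4-\kappa\lambda\}\) for every \(\lambda\). Their upper bound
also controls both mechanisms by a common parameter, the dispersion, with
\(1/2\) in the role of \(\kappa\). Jia~\cite{Jia} matched the lower bound for
every \(\lambda\) on the line, using its order structure. On general metric
spaces, the formula for every \(\lambda\) follows from the inequalities
in~\cite{CLW}.

We borrow several other ingredients. Conditioning on the first agent and
treating the two clusters separately goes back to~\cite{LSWZ}, and the
estimate \eqref{eq:B-from-B} also appears in~\cite{CLW}. The expansions over
triples, for both cost and incentives, and the way Ptolemy's inequality is
applied come from~\cite{MP,CLW}, as do the tight instances. Our three
incentive cases are those of~\cite{CLW}. The main saving there is in the middle
case, where triangle inequalities replace a piecewise-linear minimization.

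\subsection{Other Related Work}

Every randomized strategyproof two-facility mechanism on the line has ratio at
least \((1+\sqrt2)/2\)~\cite{MP}. Constant ratios for three facilities on the
line were obtained in~\cite{AMS,Jia,CLW}, and \cite{CLW} also treats \(n-1\)
facilities; we do not revisit these results. With squared distances, the two
sampling rules studied here are used to seed \(k\)-means
clustering~\cite{AV,ORSS}.

\section{Preliminaries}\label{sec:preliminaries}

A profile \(\mathbf x=(x_1,\dots,x_n)\) places the agents \(N=\{1,\dots,n\}\) in
a metric space \((\Omega,d)\). A mechanism maps each reported profile to a
random set \(F\subseteq\Omega\) of one or two facilities. Agent \(i\) pays
\(\min_{y\in F}d(x_i,y)\), and the social cost is the sum of these costs. For a
fixed profile, \(\SC(f)\) denotes the expected social cost of a mechanism \(f\),
and \(\OPT\) is the infimum of the social cost over all such sets \(F\). The
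approximation ratio of \(f\) is the supremum of \(\SC(f)/\OPT\) over all
profiles with \(\OPT>0\), of any size and in any metric space. We write
\(\pos{a}=\max\{a,0\}\).

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} if, whatever the others report, each agent
minimizes her expected cost by reporting her true location.
\end{definition}

\begin{definition}[Ptolemaic space]
The space \((\Omega,d)\) is \emph{Ptolemaic} if
\(d(z,u)d(v,w)\le d(z,v)d(u,w)+d(z,w)d(u,v)\) for all \(u,v,w,z\in\Omega\).
\end{definition}

\section{Two Facilities}\label{sec:two}

Following the notation of~\cite{CLW}, put
\[
 d_{ij}=d(x_i,x_j),\qquad S_j=\sum_{i\in N}d_{ij},\qquad Z=\sum_{i<j}d_{ij}.
\]
When \(Z=0\), all reports coincide and each mechanism below opens a facility at
that point. When \(Z>0\), every \(S_j\) is positive and the mechanisms act as
follows.

\begin{definition}[Proportional mechanism \(\PM\) \cite{LSWZ}]
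Draw a uniformly random agent \(j\), the \emph{anchor}, and then an agent \(i\)
with probability \(d_{ij}/S_j\). Output \(\{x_i,x_j\}\).
\end{definition}

\begin{definition}[Pairwise-Distance mechanism \(\PD\) \cite{MP,Jia,CLW}]
Draw a pair of agents \(\{i,j\}\) with probability \(d_{ij}/Z\). Output
\(\{x_i,x_j\}\).
\end{definition}

\begin{definition}[Fixed mixture]
For a constant \(\lambda\in[0,1]\), the mechanism \(\Mix_\lambda\) follows
\(\PM\) with probability \(\lambda\) and \(\PD\) otherwise. The
\emph{Hybrid-Distance mechanism} is \(\HD=\Mix_{\lambda^*}\), where
\[
 \kappa=4\sqrt3-6\in(0,1),\qquad
 \lambda^*=\frac1{1+\kappa}=\frac{5+4\sqrt3}{23}.
\]
\end{definition}

\begin{theorem}\label{thm:sp}
On every Ptolemaic space, each fixed mixture \(\Mix_\lambda\), including
\(\HD\), is strategyproof.
\end{theorem}

\begin{theorem}\label{thm:main}
For each \(\lambda\in[0,1]\) and each profile in any metric space,
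\[
 \SC(\Mix_\lambda)\le\max\{3+\lambda,\ 4-\kappa\lambda\}\cdot\OPT,
\]
and no smaller factor is valid for all profiles on the line. In particular,
\(\HD\) has approximation ratio exactly \(3+\lambda^*=\frac{74+4\sqrt3}{23}\),
and every other fixed mixture has a larger ratio.
\end{theorem}

We prove Theorem~\ref{thm:sp} in Subsection~\ref{sec:sp}. The upper and lower
bounds of Theorem~\ref{thm:main}, which do not depend on it, follow in
Subsections~\ref{sec:apx} and~\ref{sec:tight}.

\subsection{Strategyproofness}\label{sec:sp}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Since \(\lambda\) is a constant, it suffices to treat \(\PM\) and \(\PD\)
separately. Suppose that an agent at \(x\) reports \(z\). In this proof, indices
range over the other agents. Let
\[
 r=d(x,z),\qquad a_k=d(x,x_k),\qquad b_k=d(z,x_k),\qquad \rho_k=\min\{r,a_k\},
\]
and define the affine functions
\[
 \varphi_k(\gamma)=\gamma a_k+(\rho_k-\gamma)b_k .
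\]
From \(b_k\le a_k+r\) and \(\rho_k(a_k+r)\ge ra_k\), we get
\begin{equation}\label{eq:phi-lower}
 \varphi_k(\gamma)\ge r(a_k-\gamma)\qquad\text{for }\gamma\ge\rho_k .
\end{equation}
Thus \(\varphi_k(a_k)\ge0\). As \(\varphi_k(0)\ge0\) too,
\begin{equation}\label{eq:phi-positive}
 \varphi_k(\gamma)\ge0\qquad\text{for }0\le\gamma\le a_k .
\end{equation}

Both \(\PD\) and \(\PM\) with a given anchor draw from a fixed family of pairs
of agents, weighted by reported distance. Let \(K\) be the set of partners of
our agent in this family. Let \(W\) be the total weight of the pairs that avoid
her, and let \(V\) be the weighted sum of her costs under those pairs. If
\(V=0\), truthful reporting costs her nothing. Otherwise \(W>0\), her truthful
cost is \(\gamma=V/(W+\sum_{k\in K}a_k)\), and the misreport changes it by
\begin{equation}\label{eq:change}
 \frac{V+\sum_{k\in K}\rho_kb_k}{W+\sum_{k\in K}b_k}-\gamma
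 =\frac{\sum_{k\in K}\varphi_k(\gamma)}{W+\sum_{k\in K}b_k}.
\end{equation}

\paragraph{Proportional.}
If she is the anchor, her truthful cost is zero. If \(k\) is the anchor, then
\(K=\{k\}\) and \(\gamma\le a_k\), so \eqref{eq:change} is nonnegative by
\eqref{eq:phi-positive}.

\paragraph{Pairwise-Distance.}
Now \(K\) contains all other agents, \(W=\sum_{i<j}d_{ij}\), and
\(V=\sum_{i<j}d_{ij}\min\{a_i,a_j\}\). The affine function \(\sum_k\varphi_k\)
is nonnegative at \(0\), and \(0\le\gamma\le V/W\). It is therefore enough to
show that
\[
 W\sum_k\varphi_k(V/W)=\sum_{i<j}\sum_k d_{ij}\,\varphi_k(\min\{a_i,a_j\})
\]
is nonnegative. Inequality \eqref{eq:phi-positive} covers the terms with
\(k\in\{i,j\}\). Group the rest by the set \(\{i,j,k\}\), and rename its members
so that \(a_1\le a_2\le a_3\). The group sums to
\[
 T=d_{23}\varphi_1(a_2)+d_{13}\varphi_2(a_1)+d_{12}\varphi_3(a_1).
\]
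Put \(s=a_2-a_1\). Then \(d_{12},d_{13}\ge s\), and \(\varphi_1(a_2)\ge-rs\) by
\eqref{eq:phi-lower}. Below, \(k\in\{2,3\}\).
\begin{itemize}
\item If \(r\le a_1\), then \(\varphi_k(a_1)\ge rs\) by \eqref{eq:phi-lower}, so
\(T\ge rs(d_{13}+d_{12}-d_{23})\ge0\).
\item If \(a_1\le r\le a_2\), then \(\varphi_k(a_1)\ge a_1s+(r-a_1)b_k\), so
\[
 T\ge a_1s\,(d_{13}+d_{12}-d_{23})+(r-a_1)s\,(b_2+b_3-d_{23})\ge0.
\]
\item If \(r\ge a_2\), then \(\varphi_k(a_1)\ge sb_k\) and
\(\varphi_1(a_2)\ge-sb_1\), so
\(T\ge s(d_{13}b_2+d_{12}b_3-d_{23}b_1)\ge0\) by Ptolemy's inequality.\qedhere
\end{itemize}
\end{proof}

\subsection{Approximation ratio}\label{sec:apx}

Here the metric space is arbitrary. We may assume \(Z>0\), since otherwise the
social cost is zero. Fix any solution with at most two facilities, and let
\(c_i\) be the cost of agent \(i\) in it. Grouping the agents by the facility
they use splits \(N\) into clusters \(A\) and \(B\) such that
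\begin{equation}\label{eq:cluster}
 d_{ij}\le c_i+c_j\qquad\text{whenever \(i\) and \(j\) share a cluster.}
\end{equation}
We use nothing else about the solution. If one cluster is empty, moving a
single agent into it, with the \(c_i\) unchanged, preserves \eqref{eq:cluster}.
So we assume that both are nonempty. Let \(C_A=\sum_{i\in A}c_i\),
\(C_B=\sum_{i\in B}c_i\), and \(C=C_A+C_B\).

Fix \(j\in A\). For \(i\in A\) (possibly \(i=j\)) and \(k\in B\), write
\[
 g_{ik}=\min\{d_{ik},d_{jk}\},\qquad h_{ik}=d_{jk}-g_{ik},
\]
suppressing the dependence on \(j\). When a facility at \(x_i\) is added to one
at \(x_j\), agent \(k\) saves \(h_{ik}\) and still pays \(g_{ik}\). The triangle
inequality gives \(0\le h_{ik}\le d_{ij}\). Define the \emph{charge} of \(j\) by
\begin{equation}\label{eq:charge}
 Q_j=\sum_{i\in A,\,k\in B}\pos{c_j-c_i}\min\{g_{ik},h_{ik}\}.
\end{equation}
If \(G_j\) and \(H_j\) are the sums of \(g_{ik}\) and \(h_{ik}\) over
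\(A\times B\), then
\begin{equation}\label{eq:charge-bounds}
 Q_j\le c_j\min\{G_j,H_j\},\qquad G_j\le Z.
\end{equation}
For \(j\in B\), exchange the roles of the clusters. By
\eqref{eq:charge-bounds}, the normalized total charge
\[
 Q=\frac1Z\sum_{j\in N}Q_j
\]
lies in \([0,C]\).

Both lemmas below use the fact that the side lengths \(u,v,w\) of any triangle
satisfy
\begin{equation}\label{eq:triangle}
 v\min\{u,w\}\le w\min\{v,2u\}.
\end{equation}
Indeed, the left side is at most \(vw\), and also at most
\((u+w)\min\{u,w\}\le2uw\).

\begin{lemma}\label{lem:pd}
\(\SC(\PD)\le3C+Q\).
\end{lemma}

\begin{proof}
A selected pair and a third agent who pays for it form a triple. Hence
\(Z\SC(\PD)\) is the sum, over all three-element sets \(\{i,j,k\}\subseteq N\),
of
\[
 \tau=d_{ij}\min\{d_{ik},d_{jk}\}+d_{ik}\min\{d_{ij},d_{jk}\}
      +d_{jk}\min\{d_{ij},d_{ik}\}.
\]
We compare \(\tau\) with \(\sigma=c_id_{jk}+c_jd_{ik}+c_kd_{ij}\), whose sum
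over all triples is at most \(ZC\).

Suppose that the triple lies in one cluster, and let \(m\) and \(M\) be its
shortest and longest sides. Each term of \(\tau\) is at most \(mM\), so
\eqref{eq:cluster} gives \(\tau\le3mM\le3m(c_i+c_j+c_k)\le3\sigma\).

Otherwise, name the agents so that \(i\) and \(j\) share a cluster and
\(u=d_{ik}\le v=d_{jk}\). Put \(w=d_{ij}\) and \(q=\min\{u,v-u\}\). By
\eqref{eq:triangle} and \eqref{eq:cluster},
\begin{align*}
 \tau\le2uw+w(u+q)&\le(c_i+c_j)(3u+q)\\
 &=3uc_j+(3u+2q)c_i+(c_j-c_i)q\le3\sigma+\pos{c_j-c_i}q,
\end{align*}
where the last step uses \(3u+2q\le3v\). The term \(\pos{c_j-c_i}q\) is the
summand of \(Q_j\) indexed by \((i,k)\), and different triples give different
summands. Adding over all triples yields \(Z\SC(\PD)\le3ZC+ZQ\).
\end{proof}

\begin{lemma}\label{lem:pm}
\(\SC(\PM)\le4C-\kappa Q\).
\end{lemma}

\begin{proof}
Let \(\SC_j\) be the expected social cost given the anchor \(j\). We show that
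every \(j\in A\) satisfies
\begin{equation}\label{eq:anchor}
 \SC_j\le2C_A+3C_B+|A|c_j+n\Bigl(c_j-\kappa\frac{Q_j}{Z}\Bigr).
\end{equation}
The first three terms add up to \(3|A|C\) over \(j\in A\). Together with the
symmetric bound for \(B\), this gives
\(n\SC(\PM)=\sum_j\SC_j\le3nC+n(C-\kappa Q)\), as required. So fix \(j\in A\),
and let \(\alpha=|A|/n\) and \(\beta=|B|/n=1-\alpha\).

\paragraph{The cost of \(A\).}
By \eqref{eq:cluster}, the anchor serves \(A\) at cost at most \(C_A+|A|c_j\).
If the second agent \(i\) lies in \(A\), we can instead serve \(A\) at cost at
most \(C_A+|A|c_i\). Taking the better option lowers the bound by
\(|A|\pos{c_j-c_i}\). The expected cost of \(A\) is thus at most
\begin{equation}\label{eq:cost-A}
 C_A+|A|c_j-\frac{|A|}{S_j}\sum_{i\in A}d_{ij}\pos{c_j-c_i}
 \le C_A+|A|c_j-\frac{\alpha}{\beta}\cdot\frac{Q_j}{S_j},
\end{equation}
where we used \(h_{ik}\le d_{ij}\) in \eqref{eq:charge}.

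\paragraph{The cost of \(B\).}
Multiply the expected cost of \(B\) by \(S_j\). Second draws from \(A\)
contribute
\begin{equation}\label{eq:B-from-A}
 \sum_{i\in A,\,k\in B}d_{ij}g_{ik}
 \le\sum_{i\in A,\,k\in B}(c_id_{jk}+c_jg_{ik})\le C_AS_j+c_jG_j .
\end{equation}
For distinct \(k,\ell\in B\) with \(d_{j\ell}\le d_{jk}\), inequalities
\eqref{eq:triangle} and \eqref{eq:cluster} give
\[
 d_{j\ell}\min\{d_{jk},d_{k\ell}\}+d_{jk}\min\{d_{j\ell},d_{k\ell}\}
 \le3d_{j\ell}d_{k\ell}\le3(c_kd_{j\ell}+c_\ell d_{jk}).
\]
Summing over unordered pairs, we see that second draws from \(B\) contribute
\begin{equation}\label{eq:B-from-B}
 \sum_{k,\ell\in B}d_{j\ell}\min\{d_{jk},d_{k\ell}\}\le3C_BS_j .
\end{equation}

\paragraph{Combining the costs.}
By \eqref{eq:charge-bounds}, we can write \(Q_j=tc_jG_j\) with \(t\in[0,1]\) and
\(H_j\ge tG_j\); take \(t=0\) if \(Q_j=0\). Then
\eqref{eq:cost-A}--\eqref{eq:B-from-B} give
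\begin{equation}\label{eq:combined}
 \SC_j\le2C_A+3C_B+|A|c_j+\frac{c_jG_j}{\alpha\beta S_j}\cdot\alpha(\beta-\alpha t).
\end{equation}
To bound \(S_j\) from below, sum \(d_{jk}=g_{ik}+h_{ik}\) and
\(d_{ij}\ge h_{ik}\) over \(A\times B\). This yields
\begin{equation}\label{eq:normalizer}
 S_j=\sum_{k\in B}d_{jk}+\sum_{i\in A}d_{ij}
 \ge\frac{G_j+H_j}{|A|}+\frac{H_j}{|B|}
 \ge\frac{(\beta+t)G_j}{n\alpha\beta}.
\end{equation}
Finally, \(\alpha(\beta-\alpha t)\le(1-\kappa t)(\beta+t)\), because
\begin{equation}\label{eq:identity}
 (1-\kappa t)(\beta+t)-\alpha(\beta-\alpha t)
 =(1-t)\beta^2+2t\bigl(\beta+1-\sqrt3\bigr)^2+\kappa t(1-t).
\end{equation}
(Both sides are quadratics in \(t\) with leading coefficient \(-\kappa\), value
\(\beta^2\) at \(t=0\), and value \(2\beta^2+(4-4\sqrt3)\beta+8-4\sqrt3\) at
\(t=1\).) Since \(1-\kappa t\ge0\), inequality \eqref{eq:normalizer} now bounds
the last term of \eqref{eq:combined} by \(nc_j(1-\kappa t)\). As \(G_j\le Z\),
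we have \(tc_j\ge Q_j/Z\), and \eqref{eq:anchor} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bound]
By Lemmas~\ref{lem:pd} and~\ref{lem:pm} and \(0\le Q\le C\),
\[
 \SC(\Mix_\lambda)\le(3+\lambda)C+\bigl(1-(1+\kappa)\lambda\bigr)Q
 \le\max\{3+\lambda,\ 4-\kappa\lambda\}\cdot C.
\]
The solution of cost \(C\) was arbitrary, so we may replace \(C\) by \(\OPT\).
\end{proof}

\subsection{Tightness and the optimal mixing weight}\label{sec:tight}

On \([0,1]^2\), the right side of \eqref{eq:identity} vanishes only at
\((t,\beta)=(0,0)\) and \((t,\beta)=(1,\sqrt3-1)\). These points correspond to
the two known families of tight instances~\cite{MP,CLW}, which we evaluate in
one calculation.

\begin{proof}[Proof of Theorem~\ref{thm:main}: tightness and optimality]
On the line, put \(p\ge1\) agents at \(0\), \(q\ge1\) agents at \(1\), and one
agent at \(1+\eps\), where \(0<\eps\le1\). The outcomes \(\{0,1\}\),
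\(\{0,1+\eps\}\), and \(\{1,1+\eps\}\) have social costs \(\eps\), \(q\eps\), and
\(p\). Two of the three occupied points must share a facility, so
\(\OPT=\eps\). The definitions of the mechanisms give
\begin{align*}
 \frac{\SC(\PD)}{\OPT}&=\frac{pq(3+\eps)}{pq+p(1+\eps)+q\eps},\\
 \frac{\SC(\PM)}{\OPT}&=\frac{pq}{p+q+1}
 \left[\frac{2+\eps}{q+1+\eps}+\frac{2}{p+\eps}
       +\frac{2+\eps}{p(1+\eps)+q\eps}\right],
\end{align*}
where the terms in brackets come from anchors at \(0\), \(1\), and \(1+\eps\).

First take \(p=1\), \(\eps=q^{-2}\), and \(q\to\infty\). The ratios of \(\PD\)
and \(\PM\) tend to \(3\) and \(4\), so that of \(\Mix_\lambda\) tends to
\(3+\lambda\).

Next take \(\eps=1\) and \(p,q\to\infty\) with \(p/(p+q)\to\beta=\sqrt3-1\). The
ratio of \(\PD\) tends to \(4\), and that of \(\PM\) tends to
\[
 3\beta+2(1-\beta)+\frac{3\beta(1-\beta)}{1+\beta}=10-4\sqrt3=4-\kappa .
\]
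So the ratio of \(\Mix_\lambda\) tends to \(4-\kappa\lambda\).

The upper bound is therefore tight for every \(\lambda\). Since \(3+\lambda\)
increases and \(4-\kappa\lambda\) decreases, their maximum has its unique
minimum where they meet, at \(\lambda=1/(1+\kappa)=\lambda^*\).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One explicit charge bounds both how far Pairwise-Distance can exceed three
times the cost of a given solution and how far Proportional must stay below
four times that cost. This determines the worst-case ratio of every fixed
mixture over all metric spaces, and these mixtures are strategyproof whenever
the space is Ptolemaic. The argument concerns only this family. It leaves open
whether some other strategyproof two-facility mechanism has a ratio below
\(\frac{74+4\sqrt3}{23}\).

\section*{AI Use Statement}
An AI system developed the proofs and wrote this paper, building on the work
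credited in Section~\ref{sec:introduction}.

\end{document}
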